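\documentclass[12pt]{article}

\usepackage{natbib}
\usepackage{times}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[nohead]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Hipsters in Pairs: A Short Proof of Convergence in the Well-Mixed Identity Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{{\Large Abstract}} \vspace{1mm}
People like to resemble the crowd without being copies of anyone in it. Golman, Jain and Saraf modeled these motives as a finite game and proved that, in a well-mixed population, every better-reply dynamics converges to a pure strategy Nash equilibrium. This note gives a simpler, self-contained proof of their theorem in its full generality. The only calculation is the expansion of one square, which shows that a person's incentives consist of a private term and one symmetric term for each other person. The same proof gives convergence on undirected networks in which everybody has the same positive number of neighbors.

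\vspace{4mm}
\noindent {\bfseries Keywords}: Better-Reply Dynamics $|$ Conformity $|$ Pairwise Interaction $|$ Potential Games $|$ Uniqueness

\section*{Introduction}
Styles of dress, music and naming rarely stand still. One tempting explanation is that people want both to fit in and to stand out, so that each person's adjustment unsettles somebody else. Can these two motives alone keep a population moving forever?

\citet{GJS} showed that in their model the answer depends on who observes whom. If everybody responds to the whole population, adjustment ends in equilibrium. On a directed network, there may be no equilibrium to end in. The second result follows from a three-person example. The first, their general convergence theorem, rests on a longer calculation. They write down a potential function that adds up everybody's squared distance from the population mean, together with a penalty for duplicates. When one person switches, the mean shifts and all of these distances are affected, so the proof has to compute the effects and recombine them.

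Here I prove the convergence theorem without that calculation. The proof looks only at the utility of the person who switches. Multiplying it out, and ignoring a term that she cannot affect, leaves a private term and a sum of symmetric pair terms. A potential can then be read off by listing each term once.

The tools are classical. Convergence by way of a potential goes back to \citet{Rosenthal} and \citet{MS}. Games built from private terms and symmetric pair terms are the bilateral symmetric interaction games of \citet{Ui}, whose construction of a potential is the closest antecedent of the argument below. Counting each pair once also underlies the energy function of \citet{Hopfield} and the potentials for social interaction games in \citet{LW} and \citet{Pei}. The contribution of this note is the observation that the identity game has this form, which makes the original calculation unnecessary. No result from these works is assumed.

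\section*{Model 1: Conformity and Uniqueness in a Well-Mixed Population}
The model is that of \citet{GJS}. Each of $N$ people picks an identity $x_i$ from the finite grid $\{a..b\}^d$ of integer vectors with coordinates between $a$ and $b$. Write $X=(x_1,\dots,x_N)$ for the profile, $\bar{x}$ for the mean of all $N$ identities, and $n_i(X)$ for the number of other people whose identity equals $x_i$. Person $i$ has utility
\begin{equation}
u_i(X) = -\Vert x_i-\bar{x}\Vert^2 - \lambda\, n_i(X),
\label{Utility}
\end{equation}
where the norm is Euclidean and the real number $\lambda$ weighs uniqueness against conformity. A profile is a pure strategy Nash equilibrium if nobody can raise her utility by changing her own identity alone.

\begin{definition}[Better-reply dynamics]
People consider alternative identities one at a time, and an alternative is adopted exactly when it strictly raises the utility of the person considering it. From any time $t$, for each person and each of her best responses to the current profile $X(t)$, the wait until she considers that response has finite expectation.
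\label{Dynamics}
\end{definition}

The order in which alternatives come up may be random and may depend on the history. Convergence therefore means that, with probability one, the profile is constant from some time on.

\section*{Results: Convergence in a Well-Mixed Population}
\begin{theorem}[Golman, Jain and Saraf]
Let utilities be given by Equation~(\ref{Utility}), for any population size $N$, any grid $\{a..b\}^d$ and any $\lambda$. From any initial profile, every better-reply dynamics converges to a pure strategy Nash equilibrium.
\label{Convergence}
\end{theorem}

The complete proof is in the Supplementary Materials below. Lemma~\ref{Potential} exhibits one function of the profile that has the same terms involving $x_i$ as $u_i$ does, for every $i$. This function rises at every switch, so the population can never return to a profile that it has left.

\section*{Model 2: Conformity and Uniqueness in Social Networks}
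In the network version of the game, person $i$ observes a nonempty set $\eta(i)$ of other people, her neighbors. Let $\bar{x}_{\eta(i)}$ be their mean identity and $\tilde{n}_i(X)$ the number of them whose identity equals $x_i$. Her utility becomes
\begin{equation}
u_i(X) = -\Vert x_i-\bar{x}_{\eta(i)}\Vert^2 - \lambda\, \tilde{n}_i(X).
\label{NetworkUtility}
\end{equation}
The network is undirected if observation is always mutual.

\section*{Results: Convergence and Non-Convergence in Social Networks}
The proof of Theorem~\ref{Convergence} needs the two members of a pair to share the same pair term. It does not need all pairs to interact, and so it also gives the following result (see the Supplementary Materials).

\begin{corollary}
Let utilities be given by Equation~(\ref{NetworkUtility}), with any $\lambda$, on an undirected network in which everybody has exactly $r\geq 1$ neighbors. Then every better-reply dynamics converges to a pure strategy Nash equilibrium.
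\label{Regular}
\end{corollary}

When observation runs one way, the pair terms are no longer shared, and convergence can fail. For completeness I include the second theorem of \citet{GJS}. The example and the parity argument are theirs, and I claim no simplification of them. The condition $a<b$, implicit in their statement, excludes the game with only one identity.

\begin{theorem}[Golman, Jain and Saraf]
Let utilities be given by Equation~(\ref{NetworkUtility}), with $\lambda>1$ and $a<b$. On some directed network the game has no pure strategy Nash equilibrium, so better-reply dynamics have no absorbing state.
\end{theorem}
\begin{proof}
Arrange three people in a circle, each observing only the next. A person gets $-\lambda<-1$ by copying her neighbor, $-1$ at distance one from him, and less than $-1$ farther away. Distance one is available because $a<b$. In equilibrium, then, any two of the three identities would be at distance one, and their coordinate sums would have opposite parity. But among three integers, two have the same parity. Hence at every profile somebody has a strictly improving best response, and by Definition~\ref{Dynamics} the profile is left with probability one.
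\end{proof}

\section*{Discussion}
The proof in \citet{GJS} compares a potential before and after a switch. It separates the mover from the bystanders, recenters both at the bystanders' mean, expands each bystander's change, cancels the cross terms by summing over bystanders, and checks that the remaining coefficients add up correctly. A second calculation handles the uniqueness motive. One could abbreviate the first calculation by quoting the formula for updating a sum of squared deviations \citep{Welford}, but this only moves the work into the proof of that formula. (My comparison is with the 2019 text. I have not examined the proofs accompanying the later journal version, \citealp{GBJS}.)

In the present proof, Equation~(\ref{Expansion}) replaces all of these steps. No bystander's distance from the mean is computed, no identity about variances is used, and both motives sit in a single pair term. Even the values of the coefficients play no role, which is why Corollary~\ref{Regular} needs no further calculation. The population settles because the two ways in which people interact, through a dot product and through a test of equality, are both symmetric.

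\appendix
\section*{Supplementary Materials}
\subsection*{Formal Definitions}
Let $\delta(p,q)$ equal $1$ if $p=q$ and $0$ otherwise, so that $n_i(X)=\sum_{j\neq i}\delta(x_i,x_j)$. Put $\alpha=1-1/N$ and $\beta=1/N$, and define the symmetric pair term
\[
w(p,q)=2\alpha\beta\; p\cdot q-\lambda\,\delta(p,q).
\]

\subsection*{Supplementary Results and Proofs}
\begin{lemma}
With the utilities of Equation~(\ref{Utility}), a change in $x_i$ alone changes $u_i(X)$ and
\[
P(X)=-\alpha^2\sum_{j}\Vert x_j\Vert^2+\sum_{j<k}w(x_j,x_k)
\]
by the same amount.
\label{Potential}
\end{lemma}
\begin{proof}
Expanding the squared norm of $x_i-\bar{x}=\alpha x_i-\beta\sum_{j\neq i}x_j$ gives
\begin{equation}
u_i(X)=-\alpha^2\Vert x_i\Vert^2+\sum_{j\neq i}w(x_i,x_j)-\beta^2\Big\Vert\sum_{j\neq i}x_j\Big\Vert^2.
\label{Expansion}
\end{equation}
The last term does not involve $x_i$. Since $w$ is symmetric, the other terms are exactly the terms of $P$ that involve $x_i$.
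\end{proof}

\subsubsection*{Proof of Theorem~\ref{Convergence}}
By Lemma~\ref{Potential}, every switch strictly raises $P$. There are finitely many profiles, so there are finitely many switches, and the profile is constant from some integer time on.

If a profile $X$ is not an equilibrium, somebody has a best response to $X$ that strictly raises her utility. If the profile is $X$ at time $t$, Definition~\ref{Dynamics} ensures that with probability one she goes on to consider this response, and she adopts it if the profile is still $X$. Staying at $X$ from time $t$ on therefore has probability zero. There are countably many pairs $(X,t)$ with $t$ an integer, so with probability one the final profile is an equilibrium. \qed

\subsubsection*{Proof of Corollary~\ref{Regular}}
Take $\alpha=1$ and $\beta=1/r$ instead, so that $x_i-\bar{x}_{\eta(i)}=\alpha x_i-\beta\sum_{j\in\eta(i)}x_j$. Then Equation~(\ref{Expansion}) holds with both sums restricted to $j\in\eta(i)$. Restrict the second sum in $P$ to pairs of neighbors. Because observation is mutual, the pairs containing $i$ are exactly the $\{i,j\}$ with $j\in\eta(i)$. The rest of the proofs of Lemma~\ref{Potential} and Theorem~\ref{Convergence} applies unchanged. \qed

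\subsubsection*{Relation to the Original Potential}
Nothing above depends on this remark, but the argument also recovers Lemma~1 of \citet{GJS}. In the well-mixed population,
\[
\sum_j\Vert x_j-\bar{x}\Vert^2=\sum_j\Vert x_j\Vert^2-\beta\Big\Vert\sum_j x_j\Big\Vert^2=\alpha\sum_j\Vert x_j\Vert^2-2\beta\sum_{j<k}x_j\cdot x_k
\]
and $\sum_j n_j(X)=2\sum_{j<k}\delta(x_j,x_k)$. Hence
\[
P(X)=-\sum_j\Big(\frac{N-1}{N}\Vert x_j-\bar{x}\Vert^2+\frac{\lambda}{2}\,n_j(X)\Big),
\]
which is their exact potential function.

\end{document}
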